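\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xstar}{X^\star}
\newcommand{\fstar}{f^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_2}
\newcommand{\Rs}{R_{\mathrm{sharp}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}

\title{The Exact Distance of Subgradient Trajectories to the Optimal Set:\\ A Formula for Norms and Undecidability Near a Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
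With a constant step size, the subgradient method is eventually confined to a neighborhood of a sharp minimum. The known bound on the radius of this neighborhood is tight over all objectives, but it can be very conservative for a given one. In this manuscript, we ask for the exact radius. We first show that when the objective is a norm, every limit point of every trajectory lies on a two-cycle. This gives a formula for the radius, and for strictly convex norms the condition number drops out. We then show that the radius cannot be computed without this symmetry. For maxima of rational linear forms in a fixed dimension, it is undecidable whether the radius is at least $1-\varepsilon$ times the known bound or at most $\varepsilon$ times that bound. This holds for every step size, and for objectives within a factor $1+\varepsilon$ of a norm. Comparing the radius with a threshold is $\Sigma^1_1$-complete, so no computable sequence of estimates converges to it in general. Finally, we show that trajectories can follow an arbitrary vector field out to nearly the full confinement radius.
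\end{abstract}

\section{Introduction}

The subgradient method is often run with a constant step size $\alpha$ on objectives built from absolute values, norms, and maxima of affine functions. The iterates do not then converge in general. They approach the optimal set and continue to move around it. The basic measure of this residual motion is the \emph{asymptotic radius}: the largest value of $\limsup_k\dist(x_k,\Xstar)$ over all initial points and all choices of subgradients.

Classical analyses bound the best objective value along the trajectory \cite{bertsekas}. Beretta et al.\ \cite{beretta} determined the worst-case objective error of the last iterate in each dimension, up to constants. Johnstone and Moulin \cite{johnstone} bounded the distance to the optimal set under H\"olderian growth. Dwork et al.\ \cite{dwork} removed the growth condition and, for a weak sharp minimum with modulus $\mu$ and subgradients bounded by $G$, obtained the radius $\Rs=\alpha\max\{G,G^2/(2\mu)\}$. They showed that some objectives attain $\Rs$. For other objectives, their measured distances stay near $\alpha G$ while $\Rs$ grows. All of these results describe the worst member of a class of objectives.

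A second line of research treats the iteration as a dynamical system. For piecewise-linear objectives it coincides with herding \cite{welling} and is closely related to error diffusion. Its attractor has been studied when there are $n+1$ linear pieces in $\R^n$ \cite{adler,volk}. Long and Narayanan \cite{long} proved that a chip-diffusion process on graphs eventually has period at most two. That process is the subgradient method for total variation, and their result parallels the theorem of Goles and Olivos \cite{goles} for threshold networks. Two-cycles also appear for gradient descent on the square root of a quadratic \cite{arora}. In the other direction, stability of general piecewise-affine maps is undecidable \cite{blondel}, and online gradient descent can simulate space-bounded computation when its sequence of losses is designed for that purpose \cite{chatziafratis}. Neither hardness result concerns a single convex piecewise-linear objective.

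The preceding studies leave open what the radius is for a given objective, and hence when $\Rs$ is conservative. We show that the answer depends on symmetry. For every norm, we identify all limit points of all trajectories and obtain the exact radius (Theorem~\ref{thm:norm}). This explains the measurements in \cite{dwork}. Our main result, Theorem~\ref{thm:main}, shows that the radius becomes uncomputable under an arbitrarily small loss of symmetry. No algorithm can distinguish objectives that nearly attain $\Rs$ from objectives whose radius is a negligible fraction of $\Rs$, although minimizing any of these objectives is a linear program in a fixed number of variables. Theorem~\ref{thm:flow} shows that complicated motion also occurs along trajectories on which the subgradient is always unique.

\section{Background}
\label{sec:background}

Let $f:\R^n\to\R$ be convex, with minimum value $\fstar$ and nonempty optimal set $\Xstar$. A \emph{trajectory} with step size $\alpha>0$ is any sequence satisfying
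\begin{equation*}
 x_{k+1}=x_k-\alpha g_k,\qquad g_k\in\partial f(x_k).
\end{equation*}
As in \cite{dwork}, any subgradient may be selected at each iteration. The asymptotic radius is
\begin{equation*}
 \rho_\alpha(f)=\sup\Bigl\{\limsup_{k\to\infty}\dist(x_k,\Xstar):(x_k)\text{ is a trajectory}\Bigr\}.
\end{equation*}

\begin{lemma}[Confinement {\cite[Theorem 11]{dwork}}]
\label{lem:confine}
Suppose $f(x)-\fstar\geq\mu\dist(x,\Xstar)$ for all $x$, where $\mu>0$, and all subgradients have Euclidean norm at most $G$. Then $\rho_\alpha(f)\leq\Rs=\alpha\max\{G,G^2/(2\mu)\}$.
\end{lemma}

A \emph{gauge} is a convex function with $f(tx)=tf(x)$ for $t\geq0$ and $f(x)>0$ for $x\neq0$. It is a norm exactly when $f(-x)=f(x)$ for all $x$. For a gauge, $\Xstar=\{0\}$, and with $K=\partial f(0)$ we have
\begin{equation}
 f(x)=\max_{g\in K}\langle g,x\rangle,\qquad \partial f(x)=\{g\in K:\langle g,x\rangle=f(x)\}.
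 \label{eq:support}
\end{equation}
We evaluate $\Rs$ for a gauge with the best constants, $G=\max_{\norm{x}=1}f(x)$ and $\mu=\min_{\norm{x}=1}f(x)$. A \emph{rational polyhedral gauge} is a gauge given as a maximum of finitely many linear forms with rational coefficients. For these, $G^2$ and $\mu^2$ are computable rational numbers.

Gauges describe the small-step behavior of piecewise-linear problems. A convex piecewise-linear function with a unique minimizer agrees near that point with a translated gauge plus a constant. By Lemma~\ref{lem:confine}, the two have the same radius for all small $\alpha$. For a gauge, dividing a trajectory by $\alpha$ gives a trajectory with unit step size, so $\rho_\alpha=\alpha\rho_1$. We therefore take $\alpha=1$ in all proofs.

We use two facts from computability theory. Let $R_0,R_1,\ldots$ be a standard list of the recursively enumerable binary relations on the nonnegative integers, and let
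\begin{equation*}
 \cI=\{m:\text{there are }n_0,n_1,\ldots\text{ with }(n_j,n_{j+1})\in R_m\text{ for all }j\}.
\end{equation*}
First, $\cI$ is $\Sigma^1_1$-complete; this is Kleene's theorem on infinite paths in recursive trees \cite[Chapter 16]{rogers}. In particular, $\cI$ is not arithmetical: it cannot be defined by a decidable condition preceded by finitely many quantifiers over integers. Second, a finite program with finitely many nonnegative integer counters, using increments, decrements, and zero tests, can simulate a universal Turing machine \cite{minsky}.

\section{The exact radius for norms}
\label{sec:norms}

For a norm $f$ with $K=\partial f(0)$, define
\begin{equation*}
 \cH=\{h\in K:f(h)=\norm{h}^2\},\qquad P_h=\{x:f(x)+f(h-x)=f(h)\}.
\end{equation*}
By \eqref{eq:support}, $\cH$ consists of the vectors with $h\in\partial f(h)$. The set $P_h$ consists of the points between $0$ and $h$ in the metric defined by $f$. The potential in the following proof equals $\langle x_k,x_{k+1}\rangle$. It is the potential that Long and Narayanan \cite{long} used on graphs.

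\begin{theorem}[Limit points for norms]
\label{thm:norm}
Let $f$ be a norm on $\R^n$. A point $x$ is a limit point of some trajectory if and only if $x\in\alpha P_h$ for some $h\in\cH$. In that case, $x,\,x-\alpha h,\,x,\,x-\alpha h,\ldots$ is a trajectory. Consequently,
\begin{equation}
 \rho_\alpha(f)=\alpha\max_{h\in\cH}\,\max_{x\in P_h}\norm{x}.
 \label{eq:formula}
\end{equation}
\end{theorem}

\begin{proof}
Since $g_k\in K$ and $g_k=x_k-x_{k+1}$, the symmetry of $f$ gives
\begin{equation}
 \norm{g_k}^2\leq f(g_k)\leq f(x_k)+f(x_{k+1}).
 \label{eq:triangle}
\end{equation}
Let $E(x)=\norm{x}^2-f(x)$. By \eqref{eq:support}, $\norm{x_{k+1}}^2=\norm{x_k}^2-2f(x_k)+\norm{g_k}^2$. Therefore,
\begin{equation}
 E(x_k)-E(x_{k+1})=f(x_k)+f(x_{k+1})-\norm{g_k}^2\geq0.
 \label{eq:potential}
\end{equation}
The function $E$ is coercive. Thus the trajectory is bounded, and the differences in \eqref{eq:potential} tend to zero. If $(x,h)$ is a limit point of $(x_k,g_k)$, then both inequalities in \eqref{eq:triangle} become equalities in the limit. This says that $h\in\cH$ and $x\in P_h$. Since $K$ is compact, every limit point of $(x_k)$ arises in this way.

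Conversely, let $h\in\cH$ and $x\in P_h$. The inequalities $\langle h,x\rangle\leq f(x)$ and $\langle h,h-x\rangle\leq f(h-x)$ add up to an equality, so both are equalities. Hence $h\in\partial f(x)$ and, by symmetry, $-h\in\partial f(x-h)$. This gives the stated cycle. The pairs $(h,x)$ form a compact set, so the maximum in \eqref{eq:formula} is attained.
\end{proof}

\begin{corollary}[Strictly convex and polyhedral norms]
\label{cor:norm}
If the unit ball of the norm $f$ is strictly convex, then $\rho_\alpha(f)=\alpha G$, and the distance from the minimizer to the segment $[x_k,x_{k+1}]$ tends to zero along every trajectory. If $f(x)=\max_i|\langle a_i,x\rangle|$ is a norm with rational $a_i$, then $\rho_1(f)^2$ is rational and can be computed in polynomial time for each fixed $n$.
\end{corollary}

\begin{proof}
Strict convexity gives $P_h=[0,h]$. A longest vector of $K$ has length $G$ and belongs to $\cH$, so \eqref{eq:formula} equals $G$. Moreover, every limit point $(x,h)$ of $(x_k,g_k)$ satisfies $0\in[x-h,x]$.

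In the polyhedral case, a nonzero $h\in\cH$ maximizes $\langle h,\cdot\rangle$ over $K$. It is therefore the projection of the origin onto the affine hull of a proper face of $K$, and this affine hull is spanned by at most $n$ of the vectors $\pm a_i$. Thus $\cH$ can be listed in polynomial time. For $h\in\cH$, the set $P_h$ is the polytope defined by $f(x)\leq\langle h,x\rangle$ and $f(h-x)\leq\langle h,h-x\rangle$. It remains to list its vertices.
\end{proof}

Thus, the modulus $\mu$ can affect the radius of a norm only when the unit sphere contains segments. These results also apply to $f(x)=\|Ax-b\|$ for any norm and any consistent system $Ax=b$. The component of $x_k$ in the kernel of $A$ never changes, and $f$ is a translated norm on the row space.

\section{Undecidability near a norm}
\label{sec:undecidable}

In this section, we construct a gauge whose trajectories can return to distance almost $\Rs$ infinitely often exactly when $m\in\cI$. There are two difficulties. The trajectories are bounded and the data are rational, so the iterates cannot store unbounded counters as large coordinates. In addition, the radius is a supremum over all trajectories, including those that do not follow the intended computation.

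\subsection{Counters in a bounded region}

\begin{definition}[Guarded system]
A guarded system consists of a finite set $Q$ of states with a marked state $q^\star$. Each state $q$ has a nonempty set of successors $S_q\subseteq Q$, a guard $C_q\subseteq[0,1]^\ell$, and a set of moves $B_q\subseteq[-1,1]^\ell$. The sets $C_q$ and $B_q$ are nonempty rational polytopes, $B_{q^\star}=\{0\}$, and
\begin{equation}
 \langle b-b',v\rangle=0\quad\text{for all }b,b'\in B_q\text{ and }v\in C_q.
 \label{eq:orthogonal}
\end{equation}
A \emph{run} is an infinite sequence $(q_k,v_k)$, starting anywhere, with $v_k\in C_{q_k}$, $q_{k+1}\in S_{q_k}$, and $v_{k+1}-v_k\in B_{q_k}$. It is \emph{recurrent} if it visits $q^\star$ infinitely often.
\end{definition}

Condition \eqref{eq:orthogonal} will allow every move to be a subgradient step. We store each counter in the ratio of two registers that are only doubled between zero tests, and the run guesses in advance how small they must start. Storing counters in exponents is familiar from hybrid automata \cite{henzinger}, and recurrence of counter machines is a standard source of $\Sigma^1_1$-hardness \cite{alur}.

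\begin{lemma}[Simulation of counters]
\label{lem:counters}
There is a computable sequence of guarded systems $\mathcal S_m$, all with the same states, successors, and dimension, such that $\mathcal S_m$ has a recurrent run if and only if $m\in\cI$.
\end{lemma}

\begin{proof}
Consider nondeterministic counter programs with three kinds of instructions. An increment adds one to a counter. A decrement subtracts one, and is allowed only if the counter is positive. A reset is allowed only if the counter is zero, and sets it to a specified value $j\in\{0,m\}$. A reset with $j=0$ is a zero test.

There is a fixed program, with a marked idle instruction $q^\star$, that behaves as follows. Started at $q^\star$ with counters $(n,0,\ldots,0)$, it can next return to $q^\star$ with exactly the counter values $(n',0,\ldots,0)$ for which $(n,n')\in R_m$. The program loads $m$, guesses $n'$, runs a universal recognizer, and clears its work counters. Call a passage from $q^\star$ to $q^\star$ a round. We end each round by testing all counters except the first for zero, and then transferring the first counter to the second and back. Every round then contains a reset of every counter. We add loops at dead ends so that every instruction has a successor.

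Give counter $i$ two real registers $\xi_i,\eta_i$, and add one scratch register $\zeta$. Every guard includes $0\leq\eta_i\leq\xi_i\leq1$ for all $i$. Every guard also includes $\zeta=0$, except in the second row below. Writing $e_\kappa$ for the coordinate vector of a register $\kappa$, we implement each operation by two consecutive states.
\begin{center}
\begin{tabular}{lll}
\toprule
Operation & Guard & Moves, with $0\leq t\leq1$\\
\midrule
Double $\kappa$, first state & $\zeta=0$ & $te_\zeta$\\
Double $\kappa$, second state & $\zeta=\kappa$ & $t(e_\kappa-e_\zeta)$\\
Reset $i$ to $j$, first state & $\xi_i=\eta_i=1$ & $-e_{\xi_i}-e_{\eta_i}$\\
Reset $i$ to $j$, second state & $\xi_i=\eta_i=0$ & $t(e_{\xi_i}+2^{-j}e_{\eta_i})$\\
\bottomrule
\end{tabular}
\end{center}
Each row satisfies \eqref{eq:orthogonal}. In a doubling, the subsequent guards force $t=\kappa$ in both moves. An increment doubles $\xi_i$, and a decrement doubles $\eta_i$.

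Suppose a reset of counter $i$ to $j$ uses the parameter $t$. After $I$ increments and $D$ decrements, we have $\xi_i=2^It$ and $\eta_i=2^{D-j}t$. If another reset of this counter follows, its guard forces $t>0$. Then $\log_2(\xi_i/\eta_i)=j+I-D$, and the guards say that this value stays nonnegative and is zero at the next reset.

In a recurrent run, every counter is reset in every round. Hence, after its first complete round, the run describes a valid execution of the program. After one more round the counters have the form $(n_0,0,\ldots,0)$, and the later rounds give an infinite chain in $R_m$.

Conversely, an infinite chain gives an execution with infinitely many rounds. At each reset choose $t=2^{-I}$, where $I$ is the number of increments of that counter before its next reset. Initialize a counter of value $j$ in the same way, with $\xi_i=2^{-I}$ and $\eta_i=2^{-I-j}$. All guards then hold.
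\end{proof}

We next attach a variable $\omega$ that will carry the distance to the minimizer. Insert two states $q_+$ and $q_-$ after $q^\star$, each with guard $C_{q^\star}$ and move set $\{0\}$. The only successor of $q^\star$ is now $q_+$. The successors of $q_+$ are $q_+$ and $q_-$, and those of $q_-$ are $q_-$ and the former successors of $q^\star$. Put $\sigma_{q_\pm}=\pm1$ and $I_{q_\pm}=[0,1]$. For all other states put $\sigma_q=0$ and $I_q=\{0\}$. Finally, replace each state by two copies with signs $\chi_q=\pm1$, and let every transition change the sign. From now on, $Q$ denotes this enlarged set of states. Note that $q\notin S_q$.

Given $0<\tau<1$, a \emph{metered run} is a run together with numbers $\omega_k\in I_{q_k}$ such that $\omega_{k+1}=\omega_k+\tau\sigma_{q_k}$. Since $\omega_k\in[0,1]$, such a run cannot remain in the copies of $q_\pm$ forever. If it enters them infinitely often, then deleting those steps leaves a recurrent run. Conversely, after each visit to $q^\star$ we may spend $\lfloor1/\tau\rfloor$ steps in each of $q_+$ and $q_-$. Lemma~\ref{lem:counters} therefore gives
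\begin{equation}
\begin{aligned}
 m\in\cI&\ \Longrightarrow\ \text{some metered run has }\textstyle\limsup_k\omega_k\geq1-\tau,\\
 m\notin\cI&\ \Longrightarrow\ \text{every metered run has }\omega_k=0\text{ for all large }k.
\end{aligned}
\label{eq:meter}
\end{equation}

\subsection{The objective}

Let $z=(y,\omega)$ and $y=(p,s,u,v)\in\R^Q\times\R\times\R\times\R^\ell$. The total dimension $N=|Q|+\ell+3$ does not depend on $m$. The \emph{code} of a configuration $(q,\hat v,\omega)$ with $\hat v\in C_q$ and $\omega\in I_q$ is the point
\begin{equation*}
 (p,s,u,v,\omega)=(e_q,\,0,\,1,\,\gamma\hat v,\,\omega).
\end{equation*}
Here $\gamma>0$ is a small rational number, and we put $c=\gamma^2$. In this section, constants in $O(\cdot)$ depend only on $N$, and $\gamma$ is taken sufficiently small in terms of $N$.

Omit the coordinate $s$ from the codes with state $q$. Their nonnegative multiples form a rational polyhedral cone. Describe this cone by inequalities $L\leq0$, where each $L$ is a rational linear form of Euclidean norm at most one, and let $V_q$ be the maximum of zero and these forms. Thus $V_q$ is nonnegative, $1$-Lipschitz, independent of $s$, and zero exactly on the cone. With $[t]_+=\max\{t,0\}$, define the convex functions
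\begin{align*}
 M_q&=p_q-\min_{r\in S_q}p_r-\gamma\min_{b\in B_q}\langle b,v\rangle-\gamma c^3\sigma_q\omega,\\
 A_q&=c^3V_q-\chi_qs,\\
 D_q&=\sum_{r\neq q}|p_r|+[-\chi_qs]_++c|u|+c|\omega|-3cp_q,\\
 F_q&=M_q+\gamma[A_q]_++\gamma[D_q]_+,\\
 \nu&=\max\Bigl\{(1-\gamma)\max_{q,r\in Q}(p_q-p_r),\ (1-\gamma)|\omega|,\ \tfrac12\|y\|_\infty\Bigr\}+\gamma c\,(|u|+|\omega|).
\end{align*}
For an integer $W\geq1$, the objective is
\begin{equation}
 f_m(y,w)=F(y,w/W),\qquad F=\max\Bigl\{\nu,\ \max_{q\in Q}F_q\Bigr\}.
 \label{eq:objective}
\end{equation}

The term $M_q$ performs one transition. The term $A_q$ turns any error, however small, into a change of order $\gamma$ in $s$. The term $D_q$ detects such changes and pulls $u$ and $\omega$ toward zero. Once $u$ has dropped, the computation cannot resume.

Expanding the sums of maxima shows that $f_m$ is a rational polyhedral gauge. The function $\nu$ is a norm that does not depend on $m$. Since $F_q\leq\max_{r,r'}(p_r-p_{r'})+O(\gamma)\norm{z}$, we have
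\begin{equation}
 \frac{\norm{z}}{2\sqrt N}\leq\nu(z)\leq F(z)\leq(1+O(\gamma))\,\nu(z).
 \label{eq:nearnorm}
\end{equation}
Every subgradient of $F$ has norm at most $\sqrt2+O(\gamma)\leq2$. In the variables $y$ and $\omega=w/W$, a subgradient step for $f_m$ is
\begin{equation}
 y'=y-g_y,\qquad\omega'=\omega-g_\omega/W^2,\qquad g\in\partial F(z).
 \label{eq:step}
\end{equation}
We set $\tau=\gamma c^3/W^2$.

\begin{lemma}[Runs are trajectories]
\label{lem:runs}
At a code with state $q$, only $F_q$ attains the maximum in \eqref{eq:objective}, $D_q<0$, and
\begin{equation}
 \partial M_q=\bigl\{(e_q-\pi,\,0,\,0,\,-\gamma b,\,-\gamma c^3\sigma_q):\pi\in\conv\{e_r:r\in S_q\},\ b\in B_q\bigr\}.
 \label{eq:subM}
\end{equation}
The codes of a metered run satisfy \eqref{eq:step}.
\end{lemma}

\begin{proof}
At such a code, $A_q=0$ and $D_q\leq-c$. Hence $F_q=M_q=1+O(\gamma^2)$. In contrast, $\nu\leq1-\gamma+2\gamma c$ and $F_r\leq O(\gamma)$ for $r\neq q$. Every $r\in S_q$ has $p_r=0$, and by \eqref{eq:orthogonal} every $b\in B_q$ attains the minimum in $M_q$. This proves \eqref{eq:subM}. Since $F\geq M_q$ everywhere, with equality at the code, $\partial M_q\subseteq\partial F$ there. Choosing $\pi=e_{q_{k+1}}$ and the move $b$ of the run produces the next code.
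\end{proof}

\subsection{Behavior of an arbitrary trajectory}

We now fix any sequence $(z_k)$ satisfying \eqref{eq:step}.

\begin{lemma}[Uniform bound]
\label{lem:bounded}
For all large $k$, $\norm{z_k}=O(1)$. The bound does not depend on $m$, $\gamma$, or $W$.
\end{lemma}

\begin{proof}
Let $\mu_0=1/(2\sqrt N)$. Lemma~\ref{lem:confine} applies to $f_m$ with the constants $2$ and $\mu_0/W$. Hence $|\omega_k|\leq3/\mu_0$ for large $k$. At such an iterate, $\langle g_y,y\rangle\geq F(y,\omega)-F(0,\omega)\geq\mu_0\norm{y}-6/\mu_0$. Therefore,
\begin{equation*}
 \norm{y'}^2\leq\norm{y}^2-2\mu_0\norm{y}+12/\mu_0+4.
\end{equation*}
Thus $\norm{y}^2$ decreases by at least one whenever $\norm{y}$ exceeds a constant depending on $N$. Each step changes $y$ by at most $2$, which proves the claim.
\end{proof}

We discard the iterates before this bound holds. By the subdifferential rules for sums and maxima, the selected subgradient at each step can be written as
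\begin{equation}
 g=\lambda_0g^\nu+\sum_{q\in Q}\lambda_q\bigl(g^M_q+\gamma a_qg^A_q+\gamma d_qg^D_q\bigr).
 \label{eq:decomposition}
\end{equation}
Here $g^\nu,g^M_q,g^A_q,g^D_q$ are subgradients of $\nu,M_q,A_q,D_q$. The weights $\lambda$ are nonnegative, sum to one, and vanish on functions that do not attain the maximum. The number $a_q\in[0,1]$ equals $1$ if $A_q>0$ and $0$ if $A_q<0$, and $d_q$ is related to $D_q$ in the same way. Fix one such representation at each step, and let
\begin{equation*}
 \Delta=\lambda_0+\sum_q\lambda_qd_q.
\end{equation*}
Call a step \emph{quiet} if $\Delta\leq c$ and $p\neq0$. Call step $k$ \emph{regular} if steps $k$, $k+1$, and $k+2$ are all quiet.

\begin{lemma}[Regular steps are exact]
\label{lem:exact}
If step $k$ is regular, then $z_k$ and $z_{k+1}$ are codes, and the step between them is a valid transition of a metered run.
\end{lemma}

\begin{proof}
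First consider one quiet step, from $z$ to $z'$. We have $\sum_q\lambda_q(1-d_q)=1-\Delta\geq1-c$. If $d_q<1$, then $D_q\leq0$. Since $p\neq0$ and $3c<1$, this implies $p_q>|p_r|$ for all $r\neq q$. Hence exactly one $q$ has $d_q<1$; call it the state of the step. It satisfies $\lambda_q\geq1-c$ and $\lambda_qd_q\leq c$. From $D_q\leq0$ and Lemma~\ref{lem:bounded},
\begin{equation}
 p=p_qe_q+O(c),\qquad\chi_qs\geq-O(c).
 \label{eq:quietpoint}
\end{equation}
From \eqref{eq:decomposition}, for some $\pi\in\conv\{e_r:r\in S_q\}$,
\begin{equation}
 p'=(p_q-1)e_q+\pi+O(c),\qquad\chi_q(s'-s)=\gamma a_q+O(c).
 \label{eq:quietstep}
\end{equation}

Suppose the next step is also quiet, with state $r$. By \eqref{eq:quietpoint}, all coordinates of $p'$ other than $p'_r$ are $O(c)$. Some coordinate of $\pi$ is at least $1/N$, and $q\notin S_q$. Thus \eqref{eq:quietstep} forces $r\in S_q$ and $p_q=1+O(c)$. In particular, $\chi_r=-\chi_q$, so \eqref{eq:quietpoint} also gives $\chi_qs'\leq O(c)$. The three estimates on $s$ and $s'$, together with $a_q\geq0$, yield $s=O(c)$ and $a_q=O(c/\gamma)<1$. Therefore, $A_q(z)\leq0$.

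Now let step $k$ be regular, with states $q$ at step $k$ and $r$ at step $k+1$. The preceding paragraph applies to both of these steps, and gives
\begin{equation}
 \chi_qs_k\geq c^3V_q(z_k)\geq0,\qquad\chi_qs_{k+1}\leq-c^3V_r(z_{k+1})\leq0.
 \label{eq:squeeze}
\end{equation}
At $z_k$ we have $p=e_q+O(c)$. Hence $F_q=1+O(\gamma)$ and $F_{q'}\leq O(\gamma)$ for $q'\neq q$, so $\lambda_{q'}=0$. Since $|s_k|<p_q$, the norm $\nu$ does not depend on $s$ near $z_k$. The $s$-component of $g^D_q$ is a nonnegative multiple of $-\chi_q$. Thus \eqref{eq:decomposition} gives, with no error term,
\begin{equation*}
 \chi_q(s_{k+1}-s_k)\geq\gamma\lambda_qa_q\geq0.
\end{equation*}
Comparing with \eqref{eq:squeeze}, we conclude that $a_q=0$, $s_k=s_{k+1}=0$, and $V_q(z_k)=V_r(z_{k+1})=0$.

It follows that $z_k$ and $z_{k+1}$ are positive multiples of codes with states $q$ and $r$. By homogeneity and Lemma~\ref{lem:runs}, $\lambda_q=1$ and $d_q=0$ at step $k$, and $g$ belongs to the set \eqref{eq:subM}. The new value of $p$ is therefore exactly $(p_q-1)e_q+\pi$. This is a multiple of $e_r$ only if $p_q=1$ and $\pi=e_r$. Thus both points are codes, and \eqref{eq:subM} shows that the transition is valid.
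\end{proof}

\begin{lemma}[A failed computation never resumes]
\label{lem:alternative}
Either a tail of $(z_k)$ consists of the codes of a metered run, or $\limsup_kW^2|\omega_k|\leq3$.
\end{lemma}

\begin{proof}
By \eqref{eq:decomposition}, we have $|g_u|\leq3/4$ and $|g_\omega|\leq2$, and
\begin{equation*}
 \sign(u)\,g_u\geq\gamma(c\Delta-2c^3)\ \text{ if }u\neq0,\qquad
 \sign(\omega)\,g_\omega\geq\gamma(c\Delta-2c^3)\ \text{ if }\omega\neq0.
\end{equation*}
At a step that is not quiet, either $\Delta>c$, or $\Delta\leq c$ and $p=0$. In the second case some $D_q\leq0$, which forces $u=\omega=0$. Put $\delta=2\gamma c^3$. For $c\leq1/8$, we obtain
\begin{equation}
\begin{aligned}
 |u'|&\leq\max\{|u|+\delta,\,3/4\}&&\text{at every step},\\
 |u'|&\leq\max\{|u|-3\delta,\,3/4\}&&\text{at every step that is not quiet}.
\end{aligned}
\label{eq:drift}
\end{equation}
The constant $3/4$ covers steps that start at zero or change the sign. Define a \emph{block} to be at most two quiet steps followed by one step that is not quiet. By \eqref{eq:drift}, a block takes $|u|$ to at most $\max\{|u|-\delta,3/4\}$. The same statements hold for $W^2\omega$, with $2$ in place of $3/4$.

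Suppose steps $k$ and $l>k+1$ are regular and no step between them is regular. Then step $l-1$ is not quiet, and no three consecutive steps among $k+1,\ldots,l-1$ are quiet. These steps therefore split into one or more blocks. Lemma~\ref{lem:exact} gives $u_{k+1}=1$, so $|u_l|<1$. But the same lemma gives $u_l=1$, a contradiction.

Hence the regular steps form an interval, possibly empty. If all large steps are regular, Lemma~\ref{lem:exact} gives the first alternative. Otherwise, no large step is regular, and the tail splits into blocks. Then $W^2|\omega|\leq2$ at the ends of all late blocks, and $W^2|\omega|\leq2+2\delta\leq3$ within them.
\end{proof}

\subsection{The radius cannot be computed}

\begin{theorem}[Undecidability of the radius]
\label{thm:main}
There is an integer $N$ with the following property. For every $0<\varepsilon<1/2$, there are a norm $\|\cdot\|$ on $\R^N$ and a computable sequence of rational polyhedral gauges $f_m$ with $\|\cdot\|\leq f_m\leq(1+\varepsilon)\|\cdot\|$ such that, for every step size $\alpha>0$,
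\begin{equation*}
 \rho_\alpha(f_m)\geq(1-\varepsilon)\Rs\quad\text{if }m\in\cI,
 \qquad
 \rho_\alpha(f_m)\leq\varepsilon\Rs\quad\text{if }m\notin\cI.
\end{equation*}
In particular, no algorithm distinguishes these two cases.
\end{theorem}

\begin{proof}
Take $f_m$ from \eqref{eq:objective}, and let $\|(y,w)\|=\nu(y,w/W)$. For small $\gamma$, \eqref{eq:nearnorm} gives the comparison with this norm.

For $f_m$ we have $1/2\leq G\leq\sqrt2+O(\gamma)$ and $\mu\leq f_m(0,1)\leq2/W$. If $f_m(y,w)\leq1$, then $|w|\leq W/(1-\gamma)$ and $\|y\|_\infty\leq2$. Hence $1/\mu\leq W/(1-\gamma)+2\sqrt N$. Therefore,
\begin{equation*}
 W/16\leq\Rs\leq(1+O(\gamma))W+O(1).
\end{equation*}

If $m\in\cI$, then \eqref{eq:meter} and Lemma~\ref{lem:runs} give $\rho_1(f_m)\geq(1-\tau)W$. If $m\notin\cI$, then \eqref{eq:meter} and Lemma~\ref{lem:alternative} give $\limsup_k|w_k|\leq3/W$ for every trajectory. Lemma~\ref{lem:bounded} then gives $\rho_1(f_m)=O(1)$. Choose $\gamma$ small and then $W$ large, both independently of $m$. With these two constants fixed, $f_m$ is computable from $m$.
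\end{proof}

\begin{corollary}[No convergent estimates and no complete certificates]
\label{cor:main}
The following statements hold for rational polyhedral gauges on $\R^N$.
\begin{enumerate}
\item Deciding whether $\rho_1(f)$ exceeds a given rational number is $\Sigma^1_1$-complete.
\item Fix $\Lambda\geq1$. No algorithm produces, for every $f$, a sequence of rational numbers that eventually stays in $[\rho_1(f)/\Lambda,\Lambda\rho_1(f)]$.
\item Fix $0<\varepsilon<1/2$ and any recursively enumerable collection of true statements $\rho_1(f)\leq r$ with $r$ rational. There is an $f$ with $\rho_1(f)\leq\varepsilon\Rs$ for which the collection contains no bound below $(1-\varepsilon)\Rs$.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequality $\rho_1(f)>r$ asserts that some sequence of real vectors satisfies an arithmetical condition, so it is $\Sigma^1_1$. For hardness, apply Theorem~\ref{thm:main} with $\varepsilon=1/4$ and compute a rational threshold strictly between $\Rs/4$ and $3\Rs/4$.

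For the second statement, choose $\varepsilon$ with $\Lambda^2\varepsilon<1-\varepsilon$. Given such an algorithm, $m\in\cI$ would hold exactly when all late estimates for $f_m$ exceed $\Lambda\varepsilon\Rs$. This would make $\cI$ arithmetical. If the third statement failed, then searching the collection for a bound below $(1-\varepsilon)\Rs$ would enumerate the complement of $\cI$, with the same consequence.
\end{proof}

The third statement applies to every family of finite certificates that can be checked by an algorithm. Examples are semialgebraic Lyapunov functions with algebraic coefficients and proofs in any sound formal system.

\section{Arbitrary motion inside the confinement radius}
\label{sec:flow}

The preceding construction uses the freedom to select subgradients at ties. The next result does not. It shows that near a norm, the even iterates can follow Euler's method for any vector field, on an $n$-dimensional ball whose radius is almost $\Rs$.

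\begin{theorem}[Arbitrary vector fields]
\label{thm:flow}
Let $V$ be a continuous vector field on the closed unit ball $\mathbb B\subseteq\R^n$, let $0<\varepsilon<1$, and let $\alpha=1$. There are a gauge $f$ and a norm $\nu$ on $\R^3\times\R^n$ with $\nu\leq f\leq(1+\varepsilon)\nu$, a nonempty open set $U\subseteq\R^3$, and numbers $W\geq(1-\varepsilon)\Rs$ and $0<\tau<\varepsilon$ with the following property. For each $y\in U$ and each $\omega\in\mathbb B$ outside finitely many hyperplanes depending on $y$, the function $f$ is differentiable at $x_0=(y,W\omega)$ and at $x_1$, and
\begin{equation*}
 x_2=\bigl(y,\,W(\omega+\tau\xi)\bigr),\qquad\norm{\xi-V(\omega)}\leq\varepsilon,
\end{equation*}
where $\xi$ belongs to a fixed finite set.
\end{theorem}

\begin{proof}
Choose $r>0$ so that $V$ changes by at most $\varepsilon$ between points at distance at most $2r$. Choose distinct points $z_1,\ldots,z_J\in\mathbb B$ whose $r$-balls cover $\mathbb B$, and distinct unit vectors $b_1,\ldots,b_J\in\R^2$. Write $y=(h,p)\in\R\times\R^2$ and $\omega=w/W$, with $W\geq1$. Define
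\begin{align*}
 L_j&=h+\delta\langle b_j,p\rangle+\eta\bigl(\langle z_j,\omega\rangle-h\norm{z_j}^2\bigr),\qquad
 L'_j=-L_j-\eta\langle V(z_j),\omega\rangle,\\
 \nu&=\max\bigl\{(1-\delta)|h|,\ \sqrt\delta\norm{p},\ (1-\delta)\norm{\omega}/2\bigr\},
\end{align*}
and let $f$ be the maximum of $\nu$ and all the $L_j$ and $L'_j$. We choose $\delta>0$ small, then $\eta>0$ much smaller, and then $W$ large. Constants in $O(\cdot)$ now depend only on $V$. Let $U$ be the open ball of radius $\eta^2$ around $(1/2,0,0)$.

At $x_0$ we have $\nu\leq(1-\delta)/2+O(\eta)$, $L'_j=-1/2+O(\eta)$, and
\begin{equation*}
 L_j=\tfrac12+\tfrac\eta2\bigl(\norm{\omega}^2-\norm{\omega-z_j}^2\bigr)+O(\eta^2).
\end{equation*}
Off the hyperplanes where two of the $L_j$ agree, a single $L_j$ attains the maximum. It satisfies $\norm{\omega-z_j}^2\leq r^2+O(\eta)\leq4r^2$.

At $x_1$ we have $h=-1/2+O(\eta)$ and $p=-\delta b_j+O(\eta)$, and $\omega$ has changed by $O(\eta)$. There, all the $L_i$ are negative, $\nu\leq(1-\delta)/2+O(\eta)$, and $L'_i=1/2+\delta^2\langle b_i,b_j\rangle+O(\eta)$. Hence only $L'_j$ attains the maximum. The gradients of $L_j$ and $L'_j$ in $(y,w)$ add up to $(0,-\eta V(z_j)/W)$. This gives the formula for $x_2$, with $\xi=V(z_j)$ and $\tau=\eta/W^2$.

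Finally, $|L_j|$ and $|L'_j|$ are at most $(1+O(\sqrt\delta))\nu$. Also, $G\leq1+O(\delta)$ and $1/\mu\leq2W/(1-\delta)+2+\delta^{-1/2}$. Therefore, $\Rs\leq(1+O(\delta))W$ for large $W$.
\end{proof}

Because $y$ is restored after two steps and only finitely many translations occur, the conclusion can be iterated. For almost every initial point in $U\times W\mathbb B$, it holds for as long as the even iterates remain in that set.

\section{Examples}
\label{sec:examples}

We evaluate \eqref{eq:formula} for objectives related to the experiments of \cite{dwork}. The exact radii below are obtained analytically.

\subsection{Anisotropic polyhedral objectives}

In suitable orthonormal coordinates, the oblique objectives of \cite{dwork} are $f_\theta(s,t)=|s|\cos(\theta/2)+|t|\sin(\theta/2)$. The condition $h\in\partial f_\theta(h)$ gives $\cH=\{0,\pm\cos(\theta/2)\}\times\{0,\pm\sin(\theta/2)\}$, and $P_h$ is the coordinate rectangle with opposite corners $0$ and $h$. Thus $\rho_\alpha(f_\theta)=\alpha$ for every angle, while $\Rs\to\infty$ as $\theta\to0$. Table~\ref{tab:oblique} compares this value with the published measurements.

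\begin{table}[ht]
\centering
\caption{Oblique objectives with $\alpha=0.2$. The observed distances and the values of $\Rs$ are those reported in \cite{dwork}.}
\label{tab:oblique}
\begin{tabular}{rrrr}
\toprule
$\theta$ & Observed & Exact radius & $\Rs$\\
\midrule
0.20 & 0.1980 & 0.2000 & 1.0017\\
0.35 & 0.1930 & 0.2000 & 0.5744\\
0.60 & 0.1877 & 0.2000 & 0.3384\\
0.90 & 0.1865 & 0.2000 & 0.2299\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Strictly convex norms}

For a consistent system and $f(x)=\norm{Ax-b}$, Corollary~\ref{cor:norm} gives $\rho_\alpha(f)=\alpha\sigma_{\max}(A)$, however small the other singular values are. For $f(x)=\|x\|_p$ with $2\leq p<\infty$, it gives $\rho_\alpha(f)=\alpha$ in every dimension. For $p=\infty$, however, $e_1\in\cH$ and $(1/2,\ldots,1/2)\in P_{e_1}$. This recovers the cycle of radius $\alpha\sqrt n/2$ from \cite{dwork}. For $n>4$, that cycle exceeds the radius of every finite $p\geq2$, so the radius is discontinuous even among norms.

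\section{Discussion}

Our results separate two situations. When the objective is a norm, a monotone potential forces every limit point onto a two-cycle. The asymptotic radius is then given by a finite-dimensional formula, and it equals $\alpha G$ whenever the unit ball is strictly convex.

When the objective is only close to a norm, the iterates can follow any vector field out to nearly the radius $\Rs$. Whether they can return to that distance infinitely often is undecidable, even for rational piecewise-linear objectives in a fixed dimension. Thus, the conservatism observed in \cite{dwork} cannot be removed by a better general analysis. Every effective method of bounding the radius fails to improve appreciably on $\Rs$ for some objective whose true radius is far smaller.

The dimension $N$ in Theorem~\ref{thm:main} is determined by a universal counter program, and we have not tried to minimize it. The theorem concerns the worst case over all subgradient selections, as Lemma~\ref{lem:confine} does. It makes no claim about a fixed rule such as selecting the first active linear piece. It would be interesting to find the smallest dimension in which the radius is undecidable, and to identify other classes of objectives for which an exact formula exists.

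\end{document}
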